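# A short convergence proof for the Michiels–Guglielmi iteration at small perturbation levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear eigenvalue problems
$$\Big(\sum_{i=1}^m A_ip_i(\lambda)\Big)v=0$$
with entire functions $p_i$, and the rank-one iteration of Michiels and Guglielmi for their $\epsilon$-pseudospectral abscissa. We give a short, self-contained proof of the convergence theorem for this iteration, including the rank-one property on which it rests. We assume that the rightmost eigenvalue is simple and unique, that some pseudospectrum is bounded in every right half plane, and that the normalizations in the iteration are defined. For small $\epsilon$, the rightmost point of the pseudospectrum then yields the only fixed point, and the Jacobian there has norm $\mathcal O(\epsilon)$. The first row of the Jacobian vanishes along the normalization constraints, and the iteration converges from every normalized starting value. The proof uses no derivatives of singular values and no information on the shape of the pseudospectrum.

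**Keywords.** Pseudospectral abscissa, nonlinear eigenvalue problem, rank-one perturbation, fixed-point iteration.

## 1. Introduction

The pseudospectral abscissa measures how far perturbations of a given size can push eigenvalues to the right, and it is a standard indicator of robust stability [10]. We study it for the characteristic matrix
$$F(\lambda)=\sum_{i=1}^m A_ip_i(\lambda),$$
where $A_i\in\mathbb C^{n\times n}$ and the $p_i$ are entire and not identically zero. Weights $w_i\in(0,\infty]$ are given, and only the coefficients with index in $\mathcal I=\{i:w_i<\infty\}$ are perturbed. For a tuple $\Delta=(\delta A_i)_{i\in\mathcal I}$ of complex matrices, put
$$F_\Delta(\lambda)=F(\lambda)+\sum_{i\in\mathcal I}\delta A_i\,p_i(\lambda),\qquad \|\Delta\|=\max_{i\in\mathcal I}w_i\|\delta A_i\|_2 .$$
The pseudospectrum is
$$\Lambda_\epsilon=\{\lambda\in\mathbb C:\ \det F_\Delta(\lambda)=0\text{ for some }\|\Delta\|\le\epsilon\},$$
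and the pseudospectral abscissa $\alpha_\epsilon$ is the supremum of the real part over this set.

For a matrix, Guglielmi and Overton [5] compute $\alpha_\epsilon$ by an iteration on rank-one perturbations. They prove local linear convergence for small $\epsilon$ by means of a perturbation theorem for the eigenprojection and a description of a group inverse. Michiels and Guglielmi [8] extend the iteration to the present setting. They show that multiples of a single rank-one matrix suffice to reach $\partial\Lambda_\epsilon$ (their Proposition 3.1), and they prove a convergence theorem for small $\epsilon$ (their Theorem 4.4, together with Proposition 4.3). Other algorithms have since been proposed in [1, 6].

The proof in [8] first derives optimality conditions from Lagrange multipliers and derivatives of singular values. It then relates arbitrary fixed points to normals of singular value level sets. Next it adapts an expansion from [2] to show that a component of $\Lambda_\epsilon$ is nearly a disc, and deduces from this shape that the fixed point is unique. Only then is the Jacobian estimated.

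We replace this chain by two observations.

1. Multiplying an optimal perturbation by a complex number of modulus at most one cannot move the eigenvalue further right. This shows that a rightmost point gives a fixed point.
2. One step of the iteration multiplies the distance to this fixed point by at most $C\epsilon$. This gives uniqueness, convergence and the bound on the Jacobian at once.

The result is Theorem 4.4, valid for small $\epsilon$ under Assumption 2.1. It does not need the invertibility of $F'$ at the rightmost eigenvalue, which is assumed in [8]. It also covers the case where some perturbed $p_i$ vanishes at that eigenvalue. The statement in [8] allows this case, but the uniform bound on derivatives used in its proof is then not available.

Two clauses of [8] are false if read literally. The first row of the Jacobian vanishes along the normalization constraints, but not across them. Also, the last sentence of Proposition 3.1 there needs an extra condition. We prove the corrected clauses and give counterexamples to the literal ones (Examples 1 and 2). These remarks, and all numbering quoted from [8], refer to the report version.

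Several ingredients are borrowed. Proposition 3.1 below is the classical backward error argument [7, 9], included so that nothing is hidden, and we claim no novelty for it. The fact that the previous iterate enters with a factor $\epsilon$, and the argument for the first row of the Jacobian, come from [8]. Obtaining optimality conditions by varying the perturbation is an idea of [4]; see also [3, Theorem 2.5]. Ahmed and Mengi [1, §2] likewise maximize an analytic eigenvalue branch over a ball of perturbations, in order to approximate $\alpha_\epsilon$. No result of these papers is used in our proofs.

Section 2 states the assumptions. Section 3 treats the rank-one property and recalls the iteration. Section 4 contains the convergence proof, and Section 5 some concluding remarks.

**Notation.**

| Symbol | Meaning |
|---|---|
| $B_\epsilon$ | the ball $\{\Delta:\Vert\Delta\Vert\le\epsilon\}$ |
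| $\sigma_n(M)$, $\rho(M)$ | smallest singular value, spectral radius |
| $z>0$, $z\ge0$ | $z$ is real and positive, real and nonnegative |
| $s_i(\lambda)$ | $\overline{p_i(\lambda)}/\lvert p_i(\lambda)\rvert$, taken as $1$ at zeros of $p_i$ |
| $W(\lambda)$ | $\sum_{i\in\mathcal I}\lvert p_i(\lambda)\rvert/w_i$ |
| $b(\lambda)$ | $\sum_{i\in\mathcal I}s_i(\lambda)p_i'(\lambda)/w_i$ |
| $C$ | a positive constant, independent of $\epsilon$ and of the iterates, which may change from line to line |

Triples $x=(\mu,u,v)\in\mathbb C\times\mathbb C^n\times\mathbb C^n$ are viewed as vectors in Euclidean $\mathbb R^{2+4n}$, with first coordinate $\Re\mu$. Smoothness is meant in the real sense.

## 2. Assumptions and examples

If the spectrum is symmetric about the real axis and the rightmost eigenvalues are not real, we follow the convention of [8] and consider only eigenvalues in the closed upper half plane. We denote this half plane by $H$, and set $H=\mathbb C$ in all other cases. The word "rightmost" and the supremum defining $\alpha_\epsilon$ always refer to $H$. For real $A_i$ and $p_i(\bar\lambda)=\overline{p_i(\lambda)}$ the set $\Lambda_\epsilon$ is symmetric, so the convention does not change $\alpha_\epsilon$.

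The iteration also uses a fixed vector $c\in\mathbb C^n$ to normalize left eigenvectors.

**Assumption 2.1.**

(a) For some $\epsilon_0>0$, the set $\Lambda_{\epsilon_0}\cap\{\Re\lambda\ge r\}$ is bounded for every $r\in\mathbb R$.

(b) The function $\det F$ has a simple zero $\lambda_*$ in the interior of $H$, and all its other zeros in $H$ have smaller real part.

(c) $W(\lambda_*)>0$, and a left eigenvector for $\lambda_*$ is not orthogonal to $c$.

Conditions (a) and (b) are hypotheses of [8]. Condition (c) is implicit there, because the iteration is otherwise undefined. If $W(\lambda_*)=0$, every phase $\overline{p_i}/|p_i|$ with $i\in\mathcal I$ reads $0/0$ at $\lambda_*$, and no perturbation moves this eigenvalue. If the left eigenvector is orthogonal to $c$, it cannot be normalized.

Condition (a) holds for matrix polynomials with invertible leading coefficient. It also holds for delay problems $\lambda I-\sum_i B_ie^{-\lambda\tau_i}$ with $\tau_i\ge0$ and unperturbed first term. A matrix polynomial with $\lambda_*=0$ and all weights finite is a case where $W(\lambda_*)>0$ although some perturbed $p_i$ vanish at $\lambda_*$.

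## 3. Rank-one perturbations and the iteration

### 3.1. The rank-one property

For $x=(\mu,u,v)$ define the perturbation
$$\Delta_x=\Big(-\frac{\epsilon}{w_i}\,s_i(\mu)\,uv^*\Big)_{i\in\mathcal I}.$$
Its norm is at most $\epsilon\|u\|\|v\|$, and
$$F_{\Delta_x}(\mu)=F(\mu)-\epsilon W(\mu)\,uv^*,\qquad F'_{\Delta_x}(\mu)=F'(\mu)-\epsilon\, b(\mu)\,uv^*. \tag{3.1}$$
The next proposition holds for every $\epsilon>0$ and does not use Assumption 2.1.

**Proposition 3.1.** *Let $x=(\mu,u,v)$ with unit vectors $u,v$.*

1. *We have $F_{\Delta_x}(\mu)v=0$ and $u^*F_{\Delta_x}(\mu)=0$ if and only if $u,v$ are left and right singular vectors of $F(\mu)$ for the singular value $\epsilon W(\mu)$.*
2. *We have $\mu\in\partial\Lambda_\epsilon$ if and only if $\sigma_n(F(\mu))=\epsilon W(\mu)$ and $\mu$ is not a local maximizer of $\sigma_n(F)-\epsilon W$.*

*In particular, every $\mu\in\partial\Lambda_\epsilon$ is an eigenvalue of $F_{\Delta_x}$, with left and right eigenvectors $u,v$, when these are chosen as singular vectors for $\sigma_n(F(\mu))$.*

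*Proof.* By (3.1), the equations in assertion 1 read $F(\mu)v=\epsilon W(\mu)u$ and $u^*F(\mu)=\epsilon W(\mu)v^*$, which proves it.

If $F_\Delta(\mu)y=0$ with $\Delta\in B_\epsilon$ and $\|y\|=1$, then $\|F(\mu)y\|\le\epsilon W(\mu)$. Conversely, if $\sigma_n(F(\mu))=t\epsilon W(\mu)$ with $t\in[0,1]$ and singular vectors $u,v$, then $F_{t\Delta_x}(\mu)v=0$. So $\Lambda_\epsilon$ is the set where the continuous function $\sigma_n(F)-\epsilon W$ is nonpositive, and assertion 2 follows. □

**Example 1.** The condition on local maximizers, absent from the last sentence of [8, Proposition 3.1], cannot be dropped. Let $F(\lambda)=\lambda I-\operatorname{diag}(1,\mathrm i,-1,-\mathrm i)$. Perturb only the constant term, with weight $1$, and take $\epsilon=1$. Then $\sigma_4(F(0))=1=\epsilon W(0)$. However, each $\lambda$ in the unit disc satisfies $|\lambda-\zeta|^2\le|\lambda|^2-\sqrt2|\lambda|+1\le1$ for a nearest fourth root of unity $\zeta$. Hence $0$ is an interior point of $\Lambda_1$. ◇

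### 3.2. The iteration

**Algorithm 1** ([8]). Given $x_0=(\lambda_0,u_0,v_0)$, repeat for $k=1,2,\dots$

1. Let $\lambda_k$ be the rightmost eigenvalue of $F_{\Delta_{x_{k-1}}}$.
2. Let $u_k,v_k$ be corresponding unit left and right eigenvectors such that
$$c^*u_k>0,\qquad u_k^*F'(\lambda_k)v_k-\epsilon\,b(\lambda_k)>0, \tag{3.2}$$
and set $x_k=(\lambda_k,u_k,v_k)$.

The second condition in (3.2) combines (3.17) and (3.18) of [8].

*Algorithm 2* of [8] starts from $u_0=v_0=0$ and relaxes this condition. It asks that the imaginary part of the left-hand side be minimal in modulus and that the real part be nonnegative. Further rules apply only if the eigenvalue or the pair $(u_k,v_k)$ is not determined uniquely.

## 4. Convergence analysis

Assumption 2.1 is in force throughout this section.

### 4.1. The iteration map and its fixed point

We first record that a simple eigenvalue and its normalized eigenvectors depend smoothly on the data. The number $\epsilon$ plays no role here.

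**Lemma 4.1.** *There are $\delta>0$, a closed disc $D\subset H$ centered at $\lambda_*$, and a smooth map $\Psi(\Delta,\beta)=(\lambda(\Delta),u,v)$ on a neighborhood of $N=B_\delta\times\{\beta\in\mathbb C:|\beta|\le\delta\}$, with the following properties on $N$.*

1. *$\lambda(\Delta)$ is holomorphic in $\Delta$. It is the only eigenvalue of $F_\Delta$ in $D$, and the unique rightmost eigenvalue of $F_\Delta$.*
2. *$(u,v)$ is the only pair of unit left and right eigenvectors for $\lambda(\Delta)$ with $c^*u>0$ and $u^*F'(\lambda(\Delta))v-\beta\ge0$. The last inequality is strict.*

*Moreover, no $p_i$ vanishes in $D\setminus\{\lambda_*\}$.*

*Proof.* We decrease $\delta$ whenever needed. The implicit function theorem, applied to $\det F_\Delta(\lambda)$, gives an arbitrarily small disc $D$ and a holomorphic simple zero $\lambda(\Delta)$ that is the only zero in $D$. Suppose that $\Delta_k\to0$ and that $F_{\Delta_k}$ has an eigenvalue $z_k\in H\setminus D$ with $\Re z_k\ge\Re\lambda(\Delta_k)$. By (a) the $z_k$ have a limit point, which contradicts (b). This proves assertion 1.

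Let $M$ be the adjugate of $F_\Delta(\lambda(\Delta))$. Since the zero is simple, Jacobi's formula gives $\operatorname{tr}\big(MF'_\Delta(\lambda(\Delta))\big)\ne0$. Thus $M$ is nonzero, and so it has rank one. A nonzero row and a nonzero column of $M$ provide smooth unit left and right eigenvectors $\hat u,\hat v$ near $\Delta=0$. At $\Delta=0$ we have $\hat u^*F'(\lambda_*)\hat v\neq0$ by the same trace formula, and $c^*\hat u\neq0$ by (c). After multiplying by smooth phases, we may therefore assume that on $B_\delta$
$$c^*\hat u>0,\qquad a:=\hat u^*F'(\lambda(\Delta))\hat v>\delta .$$
The pairs of unit eigenvectors with $c^*u>0$ are $(\hat u,e^{\mathrm i\theta}\hat v)$, and for them $u^*F'(\lambda(\Delta))v-\beta=ae^{\mathrm i\theta}-\beta$. As $|\beta|<a$, this circle surrounds the origin. It meets $[0,\infty)$ exactly once, at a positive point, for $\theta=\arcsin(\Im\beta/a)$. This angle is smooth in $(\Delta,\beta)$. □

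The map $\Psi$ is Lipschitz on the compact convex set $N$. Write
$$x_*=(\lambda_*,u_*,v_*)=\Psi(0,0),\qquad X=\{(\mu,u,v):\mu\in D,\ \|u\|\le2,\ \|v\|\le2\}.$$
Note that $u_*^*F'(\lambda_*)v_*>0$.

The function $b$ is bounded on $D$. So, for small $\epsilon$, Lemma 4.1 shows that Algorithms 1 and 2 both send any $x=(\mu,u,v)$ with $\|u\|,\|v\|\le2$ to
$$\Phi_\epsilon(x)=\Psi\big(\Delta_x,\ \epsilon\,b(\lambda(\Delta_x))\big). \tag{4.1}$$
Both arguments of $\Psi$ are $\mathcal O(\epsilon)$, whence
$$\Phi_\epsilon(x)\in X,\qquad\|\Phi_\epsilon(x)-x_*\|\le C\epsilon. \tag{4.2}$$

**Proposition 4.2.** *For small $\epsilon$ the pseudospectrum has a rightmost point. Every rightmost point $\lambda_\epsilon$ is the first entry of a fixed point $x_\epsilon=(\lambda_\epsilon,u_\epsilon,v_\epsilon)$ of $\Phi_\epsilon$.*

*Proof.* By Lemma 4.1, $\alpha_\epsilon=\max_{\Delta\in B_\epsilon}\Re\lambda(\Delta)$, so rightmost points exist and lie in $D$. Let $\lambda_\epsilon$ be one. It belongs to $\partial\Lambda_\epsilon$, so Proposition 3.1 gives $x=(\lambda_\epsilon,u,v)$ such that $\lambda(\Delta_x)=\lambda_\epsilon$, with unit left and right eigenvectors $u,v$. Multiplying $u$ and $v$ by a common phase leaves $\Delta_x$ unchanged and makes $c^*u>0$. It remains to check the second condition in (3.2).

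The function $\ell(z)=\lambda(z\Delta_x)$ is holomorphic near the closed unit disc, and its real part is maximal on that disc at $z=1$. Hence $\Re\big(\ell'(1)(z-1)\big)\le0$ for all $|z|\le1$, which means that $\ell'(1)\ge0$.

Let $v(t)$ be a smooth right eigenvector for $\ell(t)$, with $t$ real and $v(1)=v$. Differentiate $F_{t\Delta_x}(\ell(t))v(t)=0$ at $t=1$ and multiply by $u^*$. By (3.1),
$$\ell'(1)\,\big(u^*F'(\lambda_\epsilon)v-\epsilon\,b(\lambda_\epsilon)\big)=\epsilon W(\lambda_\epsilon)>0 .$$
Both factors on the left are therefore positive, and $\Phi_\epsilon(x)=x$. □

### 4.2. Convergence of the iteration

Fix $x_\epsilon$ as in Proposition 4.2. By (4.2) it is an interior point of $X$ for small $\epsilon$.

**Lemma 4.3.** *For small $\epsilon$ the map $\Phi_\epsilon$ is smooth near $x_\epsilon$, and*
$$\|\Phi_\epsilon(x)-x_\epsilon\|\le C\epsilon\,\|x-x_\epsilon\|\qquad\text{for all }x\in X. \tag{4.3}$$

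*Proof.* Suppose first that $p_i(\lambda_*)\ne0$ for all $i\in\mathcal I$. Then $b$ and the $s_i$ with $i\in\mathcal I$ are smooth on $D$. So $x\mapsto\Delta_x$ is smooth with Lipschitz constant $C\epsilon$ on $X$, and by (4.1) the same holds for $\Phi_\epsilon$. This proves the lemma in that case.

In general a phase $s_i$ may vary quickly near $\lambda_*$, but it acts only through a factor $p_i$ that is small there. By Proposition 3.1,
$$\epsilon W(\lambda_\epsilon)=\sigma_n(F(\lambda_\epsilon))\le\|(F(\lambda_\epsilon)-F(\lambda_*))v_*\|\le C|\lambda_\epsilon-\lambda_*| .$$
Since $W$ is positive on $D$, we get $|\lambda_\epsilon-\lambda_*|\ge\epsilon/C$. Thus no $p_i$ vanishes at $\lambda_\epsilon$, and $\Phi_\epsilon$ is smooth near $x_\epsilon$. As $(\lambda-\lambda_*)p_i'/p_i$ is bounded on $D$, we also get
$$\epsilon\,|p_i'(\lambda_\epsilon)|\le C|p_i(\lambda_\epsilon)|. \tag{4.4}$$

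If $y=|y|\eta$ and $z=|z|\zeta$ with $|\eta|=|\zeta|=1$, then $|z|(\eta-\zeta)=(|z|-|y|)\eta+y-z$, and this has modulus at most $2|y-z|$. Hence, for $\mu\in D$,
$$|p_i(\lambda_\epsilon)|\,|s_i(\mu)-s_i(\lambda_\epsilon)|\le2|p_i(\mu)-p_i(\lambda_\epsilon)|\le C|\mu-\lambda_\epsilon|. \tag{4.5}$$
Combining (4.4) and (4.5) gives
$$\epsilon|b(\mu)-b(\lambda_\epsilon)|\le\sum_{i\in\mathcal I}\frac{\epsilon}{w_i}\Big(|p_i'(\mu)-p_i'(\lambda_\epsilon)|+|p_i'(\lambda_\epsilon)|\,|s_i(\mu)-s_i(\lambda_\epsilon)|\Big)\le C|\mu-\lambda_\epsilon|. \tag{4.6}$$

Now let $x=(\mu,u,v)\in X$. By (4.5), the matrix
$$E=F_{\Delta_{x_\epsilon}}(\lambda_\epsilon)-F_{\Delta_x}(\lambda_\epsilon)=\epsilon\sum_{i\in\mathcal I}\frac{p_i(\lambda_\epsilon)}{w_i}\big(s_i(\mu)uv^*-s_i(\lambda_\epsilon)u_\epsilon v_\epsilon^*\big)$$
has norm at most $C\epsilon\|x-x_\epsilon\|$. By (c) there is $j\in\mathcal I$ such that $p_j$ has no zero in $D$. Let $\tilde\Delta$ be obtained from $\Delta_x$ by adding $E/p_j(\lambda_\epsilon)$ to its $j$th entry. Then
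$$\|\tilde\Delta-\Delta_x\|\le C\epsilon\|x-x_\epsilon\|,\qquad F_{\tilde\Delta}(\lambda_\epsilon)=F_{\Delta_{x_\epsilon}}(\lambda_\epsilon).$$
The first relation puts $\tilde\Delta$ in $B_\delta$ for small $\epsilon$. The second shows that $\lambda(\tilde\Delta)=\lambda_\epsilon$, with eigenvectors $u_\epsilon,v_\epsilon$. Hence $x_\epsilon=\Psi(\tilde\Delta,\epsilon b(\lambda_\epsilon))$ by Lemma 4.1. Comparing with (4.1), and using (4.6) at the point $\lambda(\Delta_x)$, we find
$$\|\Phi_\epsilon(x)-x_\epsilon\|\le C\big(\|\Delta_x-\tilde\Delta\|+|\lambda(\Delta_x)-\lambda(\tilde\Delta)|\big)\le C\epsilon\|x-x_\epsilon\|.\qquad\square$$

Let $J_\epsilon$ be the Jacobian of $\Phi_\epsilon$ at $x_\epsilon$. All iterates $x_k$ with $k\geq1$ lie on the manifold
$$\mathcal M=\{(\mu,u,v):\|u\|=\|v\|=1\}.$$
Let $T_\epsilon$ be its tangent space at $x_\epsilon$.

**Theorem 4.4.** *Under Assumption 2.1 there is a constant $C$ such that the following hold for all sufficiently small $\epsilon>0$.*

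1. *Algorithms 1 and 2 have exactly one fixed point $x_\epsilon=(\lambda_\epsilon,u_\epsilon,v_\epsilon)$. Its first entry is the unique rightmost point of the pseudospectrum, so $\Re\lambda_\epsilon=\alpha_\epsilon$. Moreover, $\|x_\epsilon-x_*\|\le C\epsilon$, where $u_*^*F'(\lambda_*)v_*>0$.*
2. *$\rho(J_\epsilon)\le\|J_\epsilon\|_2\le C\epsilon<1$. In particular, $\rho(J_\epsilon)\to0$ as $\epsilon\to0$.*
3. *The range of $J_\epsilon$ lies in $T_\epsilon$, and the first row of $J_\epsilon$ vanishes on $T_\epsilon$. That is, the differential at $x_\epsilon$ of the iteration map $\mathcal M\to\mathcal M$ has zero first component.*
4. *For every $\lambda_0\in\mathbb C$ and all $\|u_0\|,\|v_0\|\le1$, we have $\|x_k-x_\epsilon\|\le(C\epsilon)^k$ for $k\ge1$.*

*Proof.* Take $\epsilon$ so small that $C\epsilon<1$. Any fixed point lies in $\mathcal M$, hence in $X$ by (4.2), and so equals $x_\epsilon$ by (4.3). Together with Proposition 4.2 and (4.2), this gives assertion 1.

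Letting $x\to x_\epsilon$ in (4.3) gives assertion 2.

The map $\Phi_\epsilon$ takes values in $\mathcal M$, so the range of $J_\epsilon$ lies in $T_\epsilon$. For $x\in\mathcal M$ we have $\Delta_x\in B_\epsilon$. The first coordinate $\Re\lambda(\Delta_x)$ of $\Phi_\epsilon(x)$ is therefore at most $\alpha_\epsilon$, with equality at $x_\epsilon$. Its derivative along $\mathcal M$ vanishes there, which is assertion 3.

Finally, (4.2) gives $x_1\in X$ and $\|x_1-x_\epsilon\|\le C\epsilon$. Assertion 4 follows from (4.3) by induction. □

Assertion 1 contains Proposition 4.3 of [8], and assertions 2 and 3 are its Theorem 4.4.

To have a first row that is identically zero on $\mathbb R^{2+4n}$, write $uv^*/(\|u\|\|v\|)$ for $uv^*$ in $\Delta_x$ near $x_\epsilon$. This changes no iterate. It replaces $J_\epsilon$ by $J_\epsilon P$, where $P$ is the orthogonal projector onto $T_\epsilon$. The first row is then zero, and assertion 2 still holds. Without this normalization, the restriction to $T_\epsilon$ is necessary.

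**Example 2.** Take $n=1$, $c=1$ and $F(\lambda)=1\cdot\lambda+0\cdot1$. Perturb only the constant term, with weight $1$. All hypotheses of [8] hold, and
$$\Phi_\epsilon(\mu,u,v)=(\epsilon u\bar v,1,1),\qquad x_\epsilon=(\epsilon,1,1).$$
The derivative of the first coordinate with respect to $\Re u$ equals $\epsilon$, not $0$. This direction is normal to $\mathcal M$. ◇

## 5. Concluding remarks

The convergence theorem of Michiels and Guglielmi follows from the rank-one identity (3.1), the maximality of $\Re\lambda(z\Delta_x)$ at $z=1$, and the single estimate (4.3). When no perturbed $p_i$ vanishes at $\lambda_*$, that estimate is just the chain rule. Uniqueness of the fixed point, which [8] derives from the geometry of the pseudospectrum, is a consequence of the same estimate.

As in [8], the convergence result concerns small $\epsilon$ only, and the threshold is not explicit. For large $\epsilon$, the numerical examples in [8, §5] show that the iteration can fail to converge or can reach a point that is only locally rightmost.

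## References

[1] W. Ahmed and E. Mengi. Approximation of the pseudospectral abscissa via eigenvalue perturbation theory. arXiv:2506.05535, 2025.

[2] J. V. Burke, A. S. Lewis, and M. L. Overton. Optimization and pseudospectra, with applications to robust stability. *SIAM J. Matrix Anal. Appl.*, 25(1):80–104, 2003.

[3] P. Buttà, N. Guglielmi, and S. Noschese. Computing the structured pseudospectrum of a Toeplitz matrix and its extreme points. arXiv:1202.0254, 2012.

[4] N. Guglielmi and C. Lubich. Differential equations for roaming pseudospectra: paths to extremal points and boundary tracking. *SIAM J. Numer. Anal.*, 49:1194–1209, 2011.

[5] N. Guglielmi and M. L. Overton. Fast algorithms for the approximation of the pseudospectral abscissa and pseudospectral radius of a matrix. *SIAM J. Matrix Anal. Appl.*, 32(4):1166–1192, 2011.

[6] K. Meerbergen, E. Mengi, W. Michiels, and R. Van Beeumen. Computation of pseudospectral abscissa for large-scale nonlinear eigenvalue problems. *IMA J. Numer. Anal.*, 37:1831–1863, 2017.

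[7] W. Michiels, K. Green, T. Wagenknecht, and S.-I. Niculescu. Pseudospectra and stability radii for analytic matrix functions with applications to time-delay systems. *Linear Algebra Appl.*, 418(1):315–335, 2006.

[8] W. Michiels and N. Guglielmi. An iterative method for computing the pseudospectral abscissa for a class of nonlinear eigenvalue problems. Report TW 607, Department of Computer Science, K.U.Leuven, January 2012.

[9] F. Tisseur and N. J. Higham. Structured pseudospectra for polynomial eigenvalue problems, with applications. *SIAM J. Matrix Anal. Appl.*, 23(1):187–208, 2001.

[10] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.
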